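\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sF}{\mathsf F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{A Low-Rank Principle for Multilayer Perceptron Learning from Structured Data}
\author{Claude}
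\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully trained multilayer perceptrons of any fixed depth, with widths proportional to the number of examples. The activation is smooth and odd, the utility is smooth and Lipschitz but need not be concave, the labels are arbitrary, and the input matrix only needs a bounded operator norm. At every positive temperature and for all width ratios, we prove that the pressure is asymptotically the maximum of a variational potential over networks of bounded width, made of nonlinear neurons and noisy linear ones. Under the Gibbs measure each weight matrix has a bounded number of singular values above the Gaussian bulk. On Gaussian-mixture test data, the performance is unchanged if one keeps a bounded-rank part of each matrix and replaces the effect of the rest by independent noise. This last statement extends, at any prescribed accuracy, to every learning rule of bounded relative entropy per example, including Langevin training at all times. The nonlinear neurons cannot be dispensed with: the usual Gaussian-equivalent description, which omits them, can fail at every depth.
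\end{abstract}

\section{Introduction}

The statistical mechanics of learning began with a single neuron. Cover counted the dichotomies it can realize \cite{Cover}, Gardner and Derrida computed the volume of its admissible weights \cite{Gardner,GD}, and their formula was later proved in the convex case \cite{ST,Tal}. Networks with hidden layers are far less understood. If the widths diverge at a fixed number of examples, they become Gaussian processes whose kernel ignores the labels \cite{Neal,Lee}. When the widths are proportional to the number of examples, the likelihood competes with the entropy of the hidden layers, and the labels can reshape them.

For the single-layer problem, Camilli, Contucci, Gerace and Mingione obtained variational bounds on the pressure of a log-concave perceptron trained on a Gaussian mixture \cite{CCGM}, and then the exact formula \cite{CCGM2}. Formulas without concavity are now also available \cite{OAI,CM}. The conclusions of \cite{CCGM} ask whether a single variational potential can describe several layers, where log-concavity is lost. They propose networks with weight matrices of fixed rank as a tractable setting. Their motivation is empirical: trained matrices show a few isolated singular values above a random bulk, and the bulk seems to matter little for classification \cite{DFF,MM}. Whether a general low-rank principle lies behind this is left open there.

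The prevailing theory at proportional width rests on Gaussian equivalence \cite{Goldt,HL}: every neuron is replaced by a linear map plus independent noise. Deep linear networks are solvable, and their kernel is renormalized by scalar order parameters \cite{LS,HZ}. Pacelli et al.\ \cite{Pac} derived a similar formula for nonlinear networks under a Gaussian ansatz. The closest rigorous results concern the Bayes-optimal case, where the labels come from a network drawn from the prior. There the reduction to a noisy linear model was conjectured in \cite{CKZ} and proved in \cite{CTB,CTBB}.

In this paper we prove a low-rank principle for full-rank networks with arbitrary labels and arbitrary width ratios. Gaussian equivalence turns out to hold for all but a bounded number of neurons. The exceptional neurons carry macroscopic outgoing weights and remain nonlinear. The wide network is therefore equivalent to a network of bounded width (Theorem~\ref{thm:main}). This bounds the number of isolated singular values (Theorem~\ref{thm:spectrum}) and identifies a bounded-rank part of the trained weights that determines the test performance (Theorem~\ref{thm:bulk}). We also show that the exceptional neurons do occur. They let the network learn, from a number of examples linear in the dimension, a mixture that no Gaussian-equivalent model can classify (Proposition~\ref{prop:failure}).

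The mechanism is a competition between two powers. Linearizing a neuron with outgoing weight $a$ changes the pressure by $O(|a|^3)$, while separating it from the other neurons costs an entropy of order $|a|^2$. Only neurons above a fixed size can thus stay nonlinear, and there are boundedly many of those. We obtain the cubic estimate from an interpolation in the style of \cite{GT}, combined with the Gaussian covariance identity as used in Stein's method \cite{Cha}. The log-concavity of the prior, through a transport inequality, takes the place of that of the Gibbs measure. Removing the layers one at a time is the strategy of \cite{CTBB}. The splitting of a random direction into a few large coordinates and a Gaussian remainder appears in the large deviations of random projections \cite{JKP}. Specialized neurons have been predicted by physics methods in other scalings \cite{RSR,vMS}.

Section~\ref{sec:def} introduces the model and states the results. Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:settings} treats two Gaussian mixtures: one with an explicit limiting pressure, and one on which Gaussian equivalence fails. Gaussian estimates and the concentration of the kernels are in the appendices.

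\section{Definitions and main results}\label{sec:def}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\dots$ for singular values. Scalar functions act entrywise.

The \emph{inputs} $x_1,\dots,x_M\in\R^N$ are the rows of a deterministic matrix $X$. Example $\mu$ has a \emph{utility} $u_\mu:\R\to\R$, which is minus the loss and includes the label and the inverse temperature. Fix a depth $L\ge1$ and widths $n_0=N,n_1,\dots,n_L,n_{L+1}=1$. Under the prior $\Pp$, the weights $W_l\in\R^{n_l\times n_{l-1}}$ have independent standard Gaussian entries. The features and the outputs are
\begin{equation}
H^0=X,\qquad H^l=\frac{1}{\sqrt{n_l}}\,\varphi\big(H^{l-1}W_l^\top\big),\qquad \big(f_W(x_\mu)\big)_{\mu\le M}=H^LW_{L+1}^\top .
\end{equation}
The partition function, the Gibbs measure and the pressure per example are
\begin{equation}
\cZ_M=\E\, e^{\sum_\mu u_\mu(f_W(x_\mu))},\qquad d\nu_M=\frac{e^{\sum_\mu u_\mu(f_W(x_\mu))}}{\cZ_M}\,d\Pp,\qquad p_M=\frac1M\log\cZ_M .
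\end{equation}
We let $M\to\infty$ under the following hypotheses, with a fixed constant $B\geq1$.
\begin{itemize}
\item[H1)] $\varphi\in C^3(\R)$ is odd, and its first three derivatives are bounded by $B$.
\item[H2)] $u_\mu\in C^3(\R)$, $u_\mu\le0$, $|u_\mu(0)|\le B$, and the first three derivatives of $u_\mu$ are bounded by $B$.
\item[H3)] $\|X\|\le B$, and $K^0$ is a positive semidefinite matrix with $\|K^0\|\le B^2$ and $\max_{\mu,\nu}|x_\mu\cdot x_\nu-K^0_{\mu\nu}|\to0$.
\item[H4)] $n_l/M\to\gamma_l\in(0,\infty)$ for $1\le l\le L$.
\end{itemize}

\begin{remark}
One may always take $K^0=XX^\top$, so H3 only restricts the norm of $X$. For the Gaussian mixture of \cite{CCGM}, with $x_\mu=g_\mu/\sqrt N$ and $M/N\to\alpha$, it holds with $K^0=I$ with probability tending to one. The activations $\tanh$ and $\operatorname{erf}$ satisfy H1, and the logistic loss satisfies H2 at every positive temperature.
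\end{remark}

For $z\sim\cN(0,K)$ in $\R^M$ set
\begin{equation}
\cK(K)=\E\,\varphi(z)\varphi(z)^\top,\quad J(K)=\diag\big(\E\varphi'(z_\mu)\big),\quad \Gamma(K)=\cK(K)-J(K)KJ(K).
\end{equation}
Thus $\Gamma(K)$ is the covariance of the nonlinear remainder $\varphi(z)-J(K)z$. The infinite-width kernels are $K^l=\cK(K^{l-1})$, and we put $J^l=J(K^{l-1})$ and $\Gamma^l=\Gamma(K^{l-1})$. If $K^0=I$, all these matrices are multiples of the identity.

\begin{defn}[Reduced network and variational potential]\label{def:pot}
A \emph{size} is a vector $r=(r_1,\dots,r_L)$ of nonnegative integers. Set $k_{L+1}=1$ and $k_l=r_l+k_{l+1}$. Layer $l$ of the \emph{reduced network} has $r_l$ nonlinear and $k_{l+1}$ linear neurons. Its parameter is $\vartheta_l=(A_l,Q_l)$, where $A_l\in\R^{r_l\times k_{l+1}}$ and $Q_l$ is a positive definite $k_{l+1}\times k_{l+1}$ matrix. The fields $S^l\in\R^{M\times k_l}$ are
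\begin{equation}\label{eq:reduced}
S^1=XV,\qquad S^{l+1}=\varphi(S^l_{\rm nl})\,A_l+\big(J^lS^l_{\rm lin}+\Xi^l\big)\,Q_l^{1/2}.
\end{equation}
Here $S^l_{\rm nl}$ consists of the first $r_l$ columns of $S^l$, and $S^l_{\rm lin}$ of the others. The matrix $V\in\R^{N\times k_1}$ is standard Gaussian, the columns of $\Xi^l$ have law $\cN(0,\Gamma^l)$, and all are independent. The variational potential is
\begin{align}
\Phi_M(\vartheta)&=\frac1M\log\E_{V,\Xi}\,e^{\sum_\mu u_\mu(S^{L+1}_\mu)}-\sum_{l=1}^L\gamma_l\,\mathcal I(\vartheta_l),\label{eq:Phi}\\
\mathcal I(A,Q)&=\tfrac12\big(|A|^2+\tr(Q-I)-\log\det Q\big).
\end{align}
We denote by $\Phi_M^\star(r)$ its supremum over the parameters of size $r$.
\end{defn}

The function $\mathcal I$ is nonnegative and has compact sublevel sets. The first term of \eqref{eq:Phi} is the pressure of a perceptron with $k_1$ weight vectors, the columns of $V$. The hidden widths enter only through the coefficients $\gamma_l$.

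\begin{thm}[Variational formula for the pressure]\label{thm:main}
Assume {\rm H1--H4}. For every size $r$ one has $p_M\ge\Phi_M^\star(r)-o(1)$. There is a size $r^*$, depending only on $L$, $B$ and $\gamma_1,\dots,\gamma_L$, such that
\begin{equation}
\lim_{M\to\infty}\big(p_M-\Phi^\star_M(r^*)\big)=0 .
\end{equation}
\end{thm}

The size $r=0$ is the Gaussian-equivalent model, which is therefore always a lower bound. For $L=1$ it is a Gaussian process whose kernel is multiplied by the scalar $Q_1$, as in \cite{Pac}. The size $r^*$ does not depend on the accuracy required: the reduction is asymptotically exact at a finite rank. Let $k_l^*$ be the corresponding widths.

\begin{thm}[Isolated singular values]\label{thm:spectrum}
Assume {\rm H1--H4}. For every $\eta>0$ there is $c>0$ such that, for $1\le l\le L$ and large $M$,
\begin{equation}
\nu_M\Big(s_{k_l^*+1}(W_l)>\sqrt{n_l}+\sqrt{n_{l-1}}+\eta\sqrt M\Big)\le e^{-cM}.
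\end{equation}
\end{thm}

The number $\sqrt{n_l}+\sqrt{n_{l-1}}$ is the upper edge of the spectrum of the untrained matrix. We next read the reduced network off the trained weights, starting from the output.

\begin{defn}[Low-rank part]\label{def:part}
Fix a size $r$ and let $V_{L+1}=W_{L+1}^\top$. Given $V_{l+1}\in\R^{n_l\times k_{l+1}}$, let $A_l$ consist of the $r_l$ rows of $V_{l+1}/\sqrt{n_l}$ of largest norm, with indices $j_1,\dots,j_{r_l}$. Let $\hat A_l$ be $V_{l+1}/\sqrt{n_l}$ with these rows set to zero, and put
\begin{equation}
Q_l=\hat A_l^\top\hat A_l,\qquad R_l=\big[e_{j_1},\dots,e_{j_{r_l}},\,\hat A_lQ_l^{-1/2}\big],\qquad V_l=W_l^\top R_l .
\end{equation}
We denote by $f^r_W(x,\xi)$ the output of \eqref{eq:reduced} on a single input $x$, with these parameters, $V=V_1$ and $K^0=I$. The variable $\xi$ collects the Gaussian noises.
\end{defn}

For large $M$ the construction is almost surely well defined, and $R_l$ has $k_l$ orthonormal columns. The function $f_W^r$ uses $W_l$ only through $R_lR_l^\top W_l$, which has rank at most $k_l$. The rest of $W_l$, the bulk, is discarded.

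We test the two networks on a fresh example $(x,y)$ from a Gaussian mixture,
\begin{equation}\label{eq:mixture}
x=\frac1{\sqrt N}\Big(\frac{\zeta}{\sqrt N}+Z\Big),\qquad Z\sim\cN(0,I_N).
\end{equation}
The centroid and the label $(\zeta,y)$ are independent of $Z$ and have any joint law with $|\zeta|\le B\sqrt N$. For an observable $O(y,s)$ with $|\partial_s^iO|\le1$ for $0\le i\le3$, of class $C^3$ in $s$, set
\begin{equation}
\Delta_r(W)=\E_{x,y}\,O\big(y,f_W(x)\big)-\E_{x,y,\xi}\,O\big(y,f^r_W(x,\xi)\big).
\end{equation}
A multiple of any smoothed misclassification error is such an observable.

\begin{thm}[Removing the bulk]\label{thm:bulk}
Assume {\rm H1--H4} and $M/N\to\alpha\in(0,\infty)$.
\begin{enumerate}[label={\rm\roman*)}]
\item For every $\eta>0$ one has $\nu_M(|\Delta_{r^*}|>\eta)\to0$.
\item For all $\Lambda,\eta>0$ there is a size $r$ such that, for large $M$, every probability measure $\nu$ on the weights with $\KL(\nu\,|\,\Pp)\le\Lambda M$ satisfies $\nu(|\Delta_r|>\eta)\le\eta$.
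\end{enumerate}
\end{thm}

\begin{remark}
Part ii) does not require equilibrium. Let $\nu$ be the law, at any time, of a Markov dynamics that starts from $\Pp$ and preserves $\nu_M$, such as Langevin training. With $U=\sum_\mu u_\mu(f_W(x_\mu))\le0$, the data-processing inequality gives
\[
\KL(\nu|\Pp)\le\KL(\nu|\nu_M)-\log\cZ_M\le\KL(\Pp|\nu_M)-\log\cZ_M=-\E U=O(M).
\]
So one size $r$ serves at all training times.
\end{remark}

When the examples form small, nearly orthogonal groups, the limit of the pressure is a finite-dimensional maximum.

\begin{corollary}[Mixtures with many clouds]\label{cor:explicit}
Split the examples into groups of fixed size $b$, and let $x_\mu=(\lambda\theta_{c(\mu)}+Z_\mu)/\sqrt N$, where $c(\mu)$ is the group of $\mu$ and all $\theta_c,Z_\mu$ are independent $\cN(0,I_N)$. Let $u_\mu=u_{y_\mu}$, with labels in a finite set and label vectors i.i.d.\ across groups. Assume {\rm H1, H2, H4} and $N/M\to\infty$. Then, almost surely,
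\begin{equation}\label{eq:explicit}
\lim_{M\to\infty}p_M=\max_{\vartheta}\Big\{\frac1b\,\E_y\log\E\,e^{\sum_{\mu\le b}u_{y_\mu}(S^{L+1}_\mu)}-\sum_{l=1}^L\gamma_l\,\mathcal I(\vartheta_l)\Big\}.
\end{equation}
The maximum is over parameters of size $r^*$. The recursion \eqref{eq:reduced} is run on one group, with $K^0=I_b+\lambda^2\one\one^\top$ and independent $\cN(0,K^0)$ columns for $S^1$.
\end{corollary}

For instance, if $L=b=1$ and $\lambda=0$, and $\xi,z_j$ are independent standard Gaussians, the limit is
\[
\max_{Q>0,\ a}\Big\{\E_y\log\E\exp u_y\Big(\sqrt{Q\,\E\varphi(z_1)^2}\;\xi+\sum_{j\le r^*_1}a_j\varphi(z_j)\Big)-\frac{\gamma_1}2\big(|a|^2+Q-1-\log Q\big)\Big\}.
\]

Finally, $r^*$ cannot in general be replaced by $0$. Consider \eqref{eq:mixture} with $\zeta=\lambda ys\theta$, where $|\theta|^2=N$ and $y\in\{-1,1\}$, $s\in\{1,-3\}$ are independent and uniform. These are four collinear clouds with alternating labels. The \emph{test error} of a predictor $f$ is the probability that $yf\le0$.

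\begin{prop}[Failure of Gaussian equivalence]\label{prop:failure}
Let $\varphi\not\equiv0$ be bounded and satisfy {\rm H1}. Fix $L$, $\beta>0$ and any positive limits of $n_l/N$. Train on $M$ independent examples from the above mixture, with $K^0=I$ and $u_\mu(t)=u(y_\mu t)$, where
\[
u(t)=-\beta\log(1+e^{-t})\qquad\text{or}\qquad u(t)=-\tfrac\beta2(1-t)^2 .
\]
Put $\omega=1-e^{u(0)}>0$. For every $\eta>0$, if $\lambda$ and $\alpha=\lim M/N$ are large enough, then with probability tending to one
\begin{equation}
p_M\ge-\eta,\qquad\text{whereas}\qquad\Phi_M^\star(0)\le\log(1-\omega/4)+o(1).
\end{equation}
Moreover, a Gibbs sample has test error at most $\eta$ with probability tending to one, whereas every reduced network of size $0$ has test error at least $1/4$.
\end{prop}

The kernel-renormalization formula therefore does not hold for all labels, even on Gaussian mixtures. There is no conflict with \cite{CTB,CTBB}, since these labels are not produced by a typical network.

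\section{Proofs}\label{sec:proofs}

\paragraph{Roadmap of the proof} We first fix the input and the outgoing weights of one layer, and interpolate between its nonlinear part and independent noise. The sum rule of Lemma~\ref{lem:sumrule} gives the cubic estimate of Proposition~\ref{prop:comparison}. In Proposition~\ref{prop:layer} we integrate over the outgoing weights, whose Gaussian tails absorb the cubic error of all but boundedly many neurons. One wide layer is thereby replaced by one reduced layer, and the resulting function of the previous layer belongs to the same class. Theorems~\ref{thm:main} and~\ref{thm:spectrum} follow by iteration. For Theorem~\ref{thm:bulk} we repeat the comparison conditionally on the low-rank part.

\subsection{Interpolation}

Let $\cF(k,D)$ be the class of probability mixtures of functions
\[
\R^{M\times k}\ni S\longmapsto e^{U(S)},\qquad U(S)=\sum_{\mu\le M}U_\mu(S_\mu),
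\]
where each $U_\mu:\R^k\to(-\infty,0]$ is $C^3$, with first three differentials bounded in norm by $D$. The class is invariant under translations of $S$, and its members are at most $1$.

In this subsection $H\in\R^{M\times d}$ and $A\in\R^{n\times k}$ are deterministic, with rows $h_\mu$ and $a_j$. We enlarge $B$ so that $\|H\|,|A|\le B$, and set
\[
G=HH^\top,\qquad J=J(G)=\diag(c_\mu),\qquad\Gamma=\Gamma(G),\qquad Q=A^\top A .
\]
The matrix $W\in\R^{n\times d}$, with rows $w_j$, is standard Gaussian, and $\Xi$ has $k$ independent $\cN(0,\Gamma)$ columns. We also allow a perturbation $\Upsilon$ with $|\Upsilon(W)-\Upsilon(W')|\le B\sqrt M\,\|W-W'\|$. Its gradient exists almost everywhere and has nuclear norm at most $B\sqrt M$. Constants $C$ depend only on $B,k,D$.

\begin{prop}[Comparison]\label{prop:comparison}
For every $F\in\cF(k,D)$,
\begin{equation}\label{eq:comparison}
\left|\log\frac{\E\,e^{\Upsilon(W)}F\big(\varphi(HW^\top)A\big)}{\E\,e^{\Upsilon(W)}F\big(JHW^\top A+\Xi Q^{1/2}\big)}\right|\le
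\begin{cases}CM\sum_j|a_j|^3&\text{if }\Upsilon=0,\\ CM\max_j|a_j|&\text{if }n\le BM.\end{cases}
\end{equation}
\end{prop}

Multiplicative bounds pass to mixtures, so we take $F=e^U$. Put $z_j=Hw_j$, $\rho_\mu(s)=\varphi(s)-c_\mu s$ and $\varphi_{t\mu}(s)=c_\mu s+\sqrt t\,\rho_\mu(s)$. The interpolating fields and free energy are
\begin{equation}
S_{t\mu}=\sum_j\varphi_{t\mu}(z_{j\mu})\,a_j+\sqrt{1-t}\;Q^{1/2}\Xi_\mu,\qquad\psi(t)=\log\E\,e^{\Upsilon+U(S_t)} .
\end{equation}
The logarithm in \eqref{eq:comparison} is $\psi(1)-\psi(0)$. We denote by $\langle\cdot\rangle_t$ the associated Gibbs average over $(W,\Xi)$, and define
\begin{gather*}
\ell_{j\mu}=a_j\cdot\nabla U_\mu(S_{t\mu}),\qquad\kappa_{j\mu}=a_j^\top\nabla^2U_\mu(S_{t\mu})\,a_j,\\
\tau_\mu(s)=\int_0^1\E\,\rho_\mu'\big(vs+\sqrt{1-v^2}\,|h_\mu|\,g\big)\,dv,\qquad g\sim\cN(0,1),\\
T_{\mu\nu}(w)=\tau_\mu(h_\mu\cdot w)\,G_{\mu\nu}\,\varphi'_{t\nu}(h_\nu\cdot w),\qquad T^\circ(w)=T(w)-\E T(w_1).
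\end{gather*}
The functions $\tau_\mu$ and $\tau'_\mu$ are bounded, so $\|T^\circ\|\le C$. By the choice of $c_\mu$, $\E\tau_\mu(z_{j\mu})=0$.

\begin{lemma}[Sum rule]\label{lem:sumrule}
One has
\begin{equation}
\psi(1)-\psi(0)=\int_0^1\Big\langle\Omega_0+\sum_{j=1}^n\Omega_j\Big\rangle_t\,\frac{dt}{2\sqrt t},
\end{equation}
where
\[
\Omega_j=\ell_j^\top T^\circ(w_j)\,\ell_j+\sum_\mu T^\circ_{\mu\mu}(w_j)\,\kappa_{j\mu},\qquad
\Omega_0=\sum_{j,\mu}\ell_{j\mu}\,\tau_\mu(z_{j\mu})\,h_\mu\cdot\nabla_{w_j}\Upsilon .
\]
\end{lemma}

\begin{proof}
Differentiate, integrate by parts in $\Xi$, and use $Q=\sum_ja_ja_j^\top$:
\begin{equation}\label{eq:derivative}
\psi'(t)=\frac1{2\sqrt t}\sum_{j,\mu}\big\langle\rho_\mu(z_{j\mu})\,\ell_{j\mu}\big\rangle_t-\frac12\sum_j\Big\langle\ell_j^\top\Gamma\ell_j+\sum_\mu\Gamma_{\mu\mu}\kappa_{j\mu}\Big\rangle_t .
\end{equation}
Since $\rho_\mu$ is odd, $\rho_\mu(h_\mu\cdot w)$ is centered for a standard Gaussian $w$. The Gaussian covariance identity therefore reads
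\begin{equation}\label{eq:stein}
\E\big[\rho_\mu(h_\mu\cdot w)\,q(w)\big]=\E\big[\tau_\mu(h_\mu\cdot w)\,h_\mu\cdot\nabla q(w)\big]
\end{equation}
for locally Lipschitz $q$ such that $q$ and $\nabla q$ grow at most exponentially. Apply it in the variable $w_j$ to $q=\ell_{j\mu}e^{\Upsilon+U(S_t)}$. The first sum in \eqref{eq:derivative} becomes
\[
\Big\langle\Omega_0+\sum_j\Big(\ell_j^\top T(w_j)\ell_j+\sum_\mu T_{\mu\mu}(w_j)\kappa_{j\mu}\Big)\Big\rangle_t .
\]
Next apply \eqref{eq:stein} to $q=\varphi_{t\nu}(h_\nu\cdot w)$. Since $\E\rho_\mu'(h_\mu\cdot w)=0$, the variable $\rho_\mu(h_\mu\cdot w)$ is orthogonal to linear functions, and we get $\E T=\sqrt t\,\Gamma$. The second sum in \eqref{eq:derivative} thus replaces $T$ by $T^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
We bound the remainders uniformly in $t$. Note that $|\ell_{j\mu}|\le D|a_j|$ and $|\kappa_{j\mu}|\le D|a_j|^2$, whence $|\nabla_{w_j}U(S_t)|\le C|a_j|\sqrt M$. Put $v_j^2=\langle|\nabla_{w_j}\Upsilon|^2\rangle_t$, so that $\sum_jv_j^2\le B^2M$. Condition on $\Xi$ and on the rows other than $w_j$, and apply Lemma~\ref{lem:transport}. If $q$ is $b$-Lipschitz in $w_j$ and depends in any way on the other variables, we obtain
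\begin{equation}\label{eq:onerow}
\big|\langle q-\E_{w_j}q\rangle_t\big|\le b\,\big(C|a_j|\sqrt M+v_j\big),
\end{equation}
where $\E_{w_j}$ is the standard Gaussian average. In particular $\langle|z_j|\rangle_t\le C\sqrt M$.

Define $\bar\ell_j,\bar\kappa_j$ like $\ell_j,\kappa_j$, but with the $j$-th term deleted from $S_t$. They do not depend on $w_j$, and
\[
|\ell_j-\bar\ell_j|\le C|a_j|^2|z_j|,\qquad|\kappa_j-\bar\kappa_j|\le C|a_j|^3|z_j| .
\]
Let $\bar\Omega_j$ be $\Omega_j$ with $\bar\ell_j,\bar\kappa_j$ in place of $\ell_j,\kappa_j$. Then $|\Omega_j-\bar\Omega_j|\le C|a_j|^3\sqrt M\,|z_j|$ and $\E_{w_j}\bar\Omega_j=0$. With entrywise products of vectors,
\[
\frac{\partial\bar\Omega_j}{\partial z_{j\mu}}=\bar\ell_{j\mu}\tau_\mu'\,\big(G(\varphi_t'\bar\ell_j)\big)_\mu+\bar\ell_{j\mu}\varphi''_{t\mu}\,\big(G(\tau\bar\ell_j)\big)_\mu+G_{\mu\mu}(\tau_\mu\varphi'_{t\mu})'\,\bar\kappa_{j\mu}.
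\]
This vector has norm at most $C|a_j|^2\sqrt M$, so $\bar\Omega_j$ is $C|a_j|^2\sqrt M$-Lipschitz in $w_j$. By \eqref{eq:onerow},
\begin{equation}\label{eq:Omegaj}
|\langle\Omega_j\rangle_t|\le CM|a_j|^3+C\sqrt M\,|a_j|^2v_j .
\end{equation}
If $\Upsilon=0$, then $v_j=0$ and $\Omega_0=0$, which proves the first case.

In general, by the Cauchy--Schwarz inequality and $|A|\le B$, the sum of \eqref{eq:Omegaj} over $j$ is at most $CM\max_j|a_j|$. Let $Y=(\tau_\mu(z_{j\mu}))\in\R^{n\times M}$. Then
\[
\Omega_0=\sum_{i\le k}\tr\Big[(\nabla\Upsilon)^\top\diag(a_{ji})_{j\le n}\;Y\,\diag(\partial_iU_\mu)_{\mu\le M}\;H\Big],
\]
so $|\Omega_0|\le C\sqrt M\,\|Y\|\max_j|a_j|$. The matrix $Y$ is a centered, $C$-Lipschitz function of $W$. Hence $\E\|Y\|\le C\sqrt M$ by Lemma~\ref{lem:norm} and $n\le BM$. Since $|\nabla_W(\Upsilon+U)|\le C\sqrt M$, Lemma~\ref{lem:transport} gives $\langle\|Y\|\rangle_t\le C\sqrt M$. This proves the second case.
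\end{proof}

\subsection{Reduction of one layer}

We call two $M\times M$ matrices \emph{$\delta$-close} if at most $\delta M$ of their entries differ by more than $\delta$. Fix $\Lambda>0$. Lemma~\ref{lem:features} provides $B'$ and $\delta_M\to0$ such that, outside an event of prior probability $e^{-\Lambda M}$,
\begin{equation}\label{eq:good}
\|H^{l-1}\|\le B'\quad\text{and}\quad H^{l-1}(H^{l-1})^\top\text{ is $\delta_M$-close to }K^{l-1}
\end{equation}
for all $l\le L$. Fix $l$, write $n=n_l$, $d=n_{l-1}$, $\gamma=\gamma_l$, and call $H\in\R^{M\times d}$ \emph{good} if it satisfies \eqref{eq:good}.

For $F\in\cF(k,D)$ and a parameter $\vartheta=(A,Q)$ with $r$ nonlinear neurons, set
\begin{equation}
F_\vartheta(S)=\E_\Xi\,F\Big(\varphi(S_{\rm nl})A+(J^lS_{\rm lin}+\Xi^l)Q^{1/2}\Big).
\end{equation}
By H1, $F_\vartheta\in\cF(k+r,D')$, where $D'$ depends only on $D,B,k,r$ and on upper bounds for $|A|$ and $|Q|$. We compare
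\[
\cZ(F,H)=\E\,F\big(\varphi(HW^\top)\sA\big)\qquad\text{and}\qquad\cZ_\vartheta(F,H)=\E\,F_\vartheta(HV),
\]
where $W\in\R^{n\times d}$, $\sqrt n\,\sA\in\R^{n\times k}$ and $V\in\R^{d\times(k+r)}$ are independent and standard Gaussian. As in Definition~\ref{def:part}, let $\vartheta(\sA)$ consist of the $r$ largest rows of $\sA$ and of the matrix $\sum a_ja_j^\top$ over the other rows. Let $m(\sA)$ be the largest norm of these other rows.

\begin{prop}[One layer]\label{prop:layer}
The following holds uniformly over $F\in\cF(k,D)$ and good $H$, as $M\to\infty$.
\begin{enumerate}[label={\rm\roman*)}]
\item For every $r$, uniformly for $\vartheta$ in compact sets,
\[
\cZ(F,H)\ge e^{-\gamma M\mathcal I(\vartheta)-o(M)}\,\cZ_\vartheta(F,H).
\]
\item There are an integer $r$ and a compact set $\cT$ of parameters, depending only on $k,D,B,B',\Lambda,\gamma$, and sets $\cT_M\subset\cT$ of cardinality polynomial in $M$, such that $\Pp(\vartheta(\sA)\notin\cT)\le e^{-\Lambda M}$ and
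\[
\cZ(F,H)\le e^{-\Lambda M}+e^{o(M)}\sum_{\vartheta\in\cT_M}e^{-\gamma M\mathcal I(\vartheta)}\cZ_\vartheta(F,H).
\]
\item With this $r$, for every $\eta>0$ there is $c>0$ such that
\[
\E\big[F(\varphi(HW^\top)\sA)\,\one_E\big]\le e^{-\Lambda M}+e^{-cM}\cZ(F,H)
\]
for $E=\{m(\sA)>\eta\}$ and for $E=\{s_{k+r+1}(W)>\sqrt n+\sqrt d+\eta\sqrt M\}$.
\end{enumerate}
\end{prop}

\begin{proof}
We use two estimates. Write $Q=\sum_{j>r}a_ja_j^\top$, where $a_j$ are the rows of $\sA$. Suppose that $(a_1,\dots,a_r;Q)$ is within $o(1)$ of a parameter $\vartheta_0=(A_0,Q_0)$ in a fixed compact set.

Condition on $w_1,\dots,w_r$, whose contribution is a translation of $F$, and apply Proposition~\ref{prop:comparison} to the remaining rows. The matrix $\sum_{j>r}w_ja_j^\top$ has the law of a standard Gaussian matrix times $Q^{1/2}$. Lemma~\ref{lem:stability} lets us replace $J(HH^\top),\Gamma(HH^\top)$ by $J^l,\Gamma^l$, and the parameter by $\vartheta_0$. Hence
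\begin{equation}\label{eq:fixedA}
\Big|\log\E_WF\big(\varphi(HW^\top)\sA\big)-\log\cZ_{\vartheta_0}(F,H)\Big|\le C_*M\sum_{j>r}|a_j|^3+o(M).
\end{equation}
The constant $C_*$ depends on $k,D,B,B'$ and on a bound for $|\sA|$, but not on $r$.

Next, let $\Pp_0$ make the rows $a_j$, $j>r$, independent with law $\cN(0,Q_0/n)$. The density of their prior law with respect to $\Pp_0$ is
\begin{equation}\label{eq:tilt}
(\det Q_0)^{\frac{n-r}2}e^{-\frac n2\tr((I-Q_0^{-1})Q)}=e^{-\gamma M\mathcal I(0,Q_0)+o(M)} .
\end{equation}
The Lebesgue density of the first $r$ rows is $e^{-\gamma M|A_0|^2/2+o(M)}$.

\emph{(i)} Restrict to the event that the first $r$ rows are within $1/M$ of $A_0$, that $|Q-Q_0|\le n^{-1/3}$, and that $\max_{j>r}|a_j|\le n^{-1/3}$. The last two conditions have $\Pp_0$-probability tending to one. By \eqref{eq:tilt}, the event has prior probability $e^{-\gamma M\mathcal I(\vartheta_0)+o(M)}$. On it $\sum_{j>r}|a_j|^3=o(1)$, and \eqref{eq:fixedA} gives the claim.

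\emph{(ii)} Choose $\varrho$ such that $\Pp(|\sA|>\varrho)\le e^{-(\Lambda+1)M}$. With the corresponding $C_*$, set
\begin{equation}\label{eq:threshold}
\varepsilon=\frac{\gamma}{16\,C_*\varrho^2},\qquad r=\lfloor\varrho^2/\varepsilon^2\rfloor .
\end{equation}
Then $|\sA|\le\varrho$ implies $m(\sA)\le\varepsilon$. Take $\cT=\{|A|^2+\tr Q\le\varrho^2,\ \det Q\ge b\}$. For a fixed set of $n-r$ rows, $n^k\det Q$ is a product of $k$ independent chi-square variables with $n-O(1)$ degrees of freedom. Their lower tails and a union bound over at most $n^r$ sets give $\Pp(\vartheta(\sA)\notin\cT)\le e^{-\Lambda M}$, if $b>0$ is small enough. Since $F\le1$, this event contributes at most $e^{-\Lambda M}$.

At the price of a factor $n^r$, assume that the largest rows are the first ones. Partition $\cT$ into polynomially many cells of diameter at most $1/M$, and let $\cT_M$ contain one point of each. By \eqref{eq:fixedA} and \eqref{eq:tilt}, the cell of $\vartheta_0$ contributes at most
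\begin{equation}\label{eq:cell}
e^{-\gamma M\mathcal I(\vartheta_0)+o(M)}\,\cZ_{\vartheta_0}(F,H)\,\Big(\E_0\big[e^{C_*M|a|^3}\one_{|a|\le\varepsilon}\big]\Big)^{n-r}.
\end{equation}
Under $\Pp_0$ write $a=Q_0^{1/2}g/\sqrt n$ with $g\sim\cN(0,I_k)$, so that $|a|\le\varrho|g|/\sqrt n$. If $M/n\le2/\gamma$ and $|a|\le\varepsilon$, then \eqref{eq:threshold} gives
\begin{equation}\label{eq:domination}
C_*M|a|^3\le\min\big(|g|^2/8,\ C|g|^3/\sqrt n\big).
\end{equation}
By dominated convergence, the expectation in \eqref{eq:cell} is at most $1+o(1)$, uniformly in $Q_0$. Summing over the cells proves (ii).

\emph{(iii)} We again work on $\{\vartheta(\sA)\in\cT\}$. If $m(\sA)>\eta$, one of the $n-r$ factors in \eqref{eq:cell} has the further restriction $|a|>\eta$. By \eqref{eq:domination}, that factor is at most
\[
\E\big[e^{|g|^2/8}\one_{|g|>\eta\sqrt n/\varrho}\big]\le Ce^{-\eta^2n/(4\varrho^2)}.
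\]
Summing over the choice of this row and over the cells, and using (i), proves the claim for the first event.

For the second event we may take $\eta\le1$. By the first claim, it is enough to consider a fixed $\sA$ with $|\sA|\le\varrho$ and $m(\sA)\le\eta'$, for any $\eta'>0$ of our choice. Condition on the rows of $W$ that correspond to the $r$ largest rows of $\sA$. Let $\hat W,\hat A$ consist of the other rows, and let $\Pi$ project onto the orthogonal complement of the columns of $\hat A$. Up to zero rows, $\Pi\hat W$ differs from $W$ by a matrix of rank at most $k+r$, so $s_{k+r+1}(W)\le\|\Pi\hat W\|$. Set
\[
\Upsilon=\eta\sqrt M\,\big(\|\Pi\hat W\|-\sqrt n-\sqrt d\big).
\]
Then $\Upsilon\ge\eta^2M$ on $E$. The bound $\E\|\Pi\hat W\|\le\sqrt n+\sqrt d$ \cite{Ver} and Gaussian concentration give $\E e^\Upsilon\le e^{\eta^2M/2}$. Moreover, $\Upsilon$ is independent of $\hat W^\top\hat A$, so the denominator in \eqref{eq:comparison} factorizes. Using Proposition~\ref{prop:comparison} once with $\Upsilon$ and once without it,
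\[
\E_{\hat W}[F\one_E]\le e^{-\eta^2M}\,\E_{\hat W}[e^\Upsilon F]\le e^{(C\eta'-\eta^2/2)M}\,\E_{\hat W}[F].
\]
Choose $\eta'=\eta^2/(4C)$ and integrate over the remaining variables.
\end{proof}

\subsection{Pressure and singular values}\label{sec:iteration}

Since $|\varphi(s)|\le B|s|$, one has $\E f_W(x_\mu)^2\le B^{2L+2}$. Jensen's inequality and H2 then give a constant $\Lambda=\Lambda(B,L)$ with
\begin{equation}\label{eq:jensen}
\cZ_M\ge e^{-(\Lambda-1)M}.
\end{equation}
We use Proposition~\ref{prop:layer} with this $\Lambda$. Define
\begin{equation}\label{eq:Fl}
F^L(S)=e^{\sum_\mu u_\mu(S_\mu)},\qquad F^{l-1}=(F^l)_{\vartheta_l},\qquad\cZ^l=\E\,F^l(H^lV),
\end{equation}
where $V\in\R^{n_l\times k_{l+1}}$ is standard Gaussian and independent of $H^l$. The quantity $\cZ^l$ depends on $\vartheta_{l+1},\dots,\vartheta_L$. It is the partition function of a network with $l$ wide layers followed by $L-l$ reduced ones. In particular $\cZ^L=\cZ_M$, and $\cZ^0$ is the expectation in \eqref{eq:Phi}.

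\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound.} Apply Proposition~\ref{prop:layer}(i) with $H=H^{l-1}$ and integrate over the lower layers. Bad features contribute at most $e^{-\Lambda M}$, because $F^{l-1}\le1$. For any size, uniformly on compact sets of parameters,
\begin{equation}\label{eq:lowerstep}
e^{-\gamma_lM\mathcal I(\vartheta_l)}\cZ^{l-1}\le e^{-\Lambda M}+e^{o(M)}\cZ^l .
\end{equation}
Iterating and using \eqref{eq:jensen} gives $\Phi_M(\vartheta)\le p_M+o(1)$ on the compact set $\{\sum_l\gamma_l\mathcal I(\vartheta_l)\le\Lambda\}$. Outside it, $\Phi_M\le-\Lambda\le p_M$.

\textbf{Upper bound.} Define $r_l^*$ and $\cT^l$ successively for $l=L,\dots,1$. If $\vartheta_i\in\cT^i$ for all $i>l$, then $F^l\in\cF(k^*_{l+1},D_l)$ for a constant $D_l$. Let $r^*_l$ and $\cT^l$ be given by Proposition~\ref{prop:layer}(ii) for this class. Integrate that bound over the lower layers. Since the sum has polynomially many terms,
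\begin{equation}\label{eq:upperstep}
\cZ^l\le2e^{-\Lambda M}+e^{o(M)}\sup_{\vartheta_l\in\cT^l}e^{-\gamma_lM\mathcal I(\vartheta_l)}\cZ^{l-1}.
\end{equation}
Iteration yields $\cZ_M\le e^{o(M)}\big(e^{-\Lambda M}+e^{M\Phi_M^\star(r^*)}\big)$. The first term is negligible by \eqref{eq:jensen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $E$ be the event in the statement, and let $\cZ^i(E)$, $i\ge l$, be $\cZ^i$ with $\one_E$ inserted. Since $E$ depends only on $W_l$, inequality \eqref{eq:upperstep} holds for these restricted partition functions at every layer above $l$. At layer $l$, Proposition~\ref{prop:layer}(iii) gives $\cZ^l(E)\le2e^{-\Lambda M}+e^{-cM}\cZ^l$. Returning from $\cZ^l$ to $\cZ^L$ by \eqref{eq:lowerstep}, we obtain
\[
\cZ^L(E)\le e^{o(M)}\big(e^{-\Lambda M}+e^{-cM}\cZ_M\big).
\]
Divide by $\cZ_M$, use \eqref{eq:jensen}, and decrease $c$.
\end{proof}

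\subsection{Generalization error and the bulk}

The low-rank part is a discontinuous function of the weights, so it cannot be handled by the perturbation $\Upsilon$. We condition on it instead.

\begin{lemma}[Conditional comparison]\label{lem:conditional}
In the setting of Proposition~\ref{prop:comparison}, assume $n,d\le BM$ and write $A=RQ^{1/2}$ with $R^\top R=I_k$. For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,B,k,D)>0$ such that, if $\max_j|a_j|\le\varepsilon$ and $|V_0|\le B\sqrt M$, then
\[
\Big|\log\E\big[F(\varphi(HW^\top)A)\,\big|\,W^\top R=V_0\big]-\log\E\,F\big((JHV_0+\Xi)Q^{1/2}\big)\Big|\le\delta M .
\]
\end{lemma}

\begin{proof}
Call the two logarithms $q_1(V_0)$ and $q_2(V_0)$. The conditional law of $W$ is that of $RV_0^\top+(I-RR^\top)W$. Hence both functions are $C_0\sqrt M$-Lipschitz for some $C_0=C_0(B,k,D)$. The matrix $V=W^\top R$ is standard Gaussian. The function
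\[
g(s)=\log\E\,e^{-s\sqrt M\,|V-V_0|}
\]
is convex and decreasing, with $g(0)=0$. For $s\ge2$, restrict to the ball $|V-V_0|\le\sqrt M/s$. Its probability is at least $e^{-|V_0|^2/2}\,\Pp(|V|\le\sqrt M/s)$. As $V$ has at most $kBM$ entries, this gives $g(s)\ge-CM\log s$.

For $s\ge C_0+2$ take $\Upsilon=-s\sqrt M\,|W^\top R-V_0|$. The Lipschitz bounds imply
\[
q_i(V_0)+g(s+C_0)\le\log\E\,e^{\Upsilon+q_i(V)}\le q_i(V_0)+g(s-C_0),\qquad i=1,2 .
\]
By Proposition~\ref{prop:comparison}, the two middle terms differ by at most $C_sM\varepsilon$. Therefore, by convexity of $g$,
\begin{align*}
|q_1(V_0)-q_2(V_0)|&\le C_sM\varepsilon+g(s-C_0)-g(s+C_0)\\
&\le C_sM\varepsilon+CM\,\frac{\log(s+C_0)}{s+C_0}.
\end{align*}
Choose $s$ large and then $\varepsilon$ small.
\end{proof}

From now on $M/N\to\alpha$, and $\vartheta_l,V_l$ are the functions of $W$ in Definition~\ref{def:part}. Let $m_l$ be the largest norm of a row of $\hat A_l$. Under the prior, $V_{L+1},\dots,V_{l+1},W_l,\dots,W_1$ are independent standard Gaussian matrices, because each isometry $R_i$ depends only on the layers above $i$. With $F^l$ as in \eqref{eq:Fl}, put
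\[
\sF_l=F^l(H^lV_{l+1}),\qquad\mathfrak F_l=\sigma(V_{L+1},\dots,V_l,W_{l-1},\dots,W_1).
\]
The variables $\sF_{l-1}$ and $H^{l-1}$ are $\mathfrak F_l$-measurable, and so are $V_i,\vartheta_i,m_i$ for all $i$. Given $\Lambda$, choose $B''$ such that $\Pp(\max_i\|W_i\|>B''\sqrt M)\le e^{-\Lambda M}$. For every size, the event $\cV=\{\max_i\|V_i\|\le B''\sqrt M\}$ then satisfies $\Pp(\cV^c)\le e^{-\Lambda M}$.

\begin{lemma}[Peeling]\label{lem:peeling}
For every $\delta>0$ there is $\varepsilon_l>0$, which depends on the size only through $r_{l+1},\dots,r_L$, with the following property. If $\chi\in[0,1]$ is a function of $V_1,\dots,V_{L+1}$ vanishing outside $\cV\cap\{m_l\le\varepsilon_l\}$, then for large $M$
\begin{equation}\label{eq:peeling}
\E[\chi\sF_l]\le e^{-\Lambda M}+e^{\delta M}\E[\chi\sF_{l-1}],\qquad\E[\chi\sF_{l-1}]\le e^{-\Lambda M}+e^{\delta M}\E[\chi\sF_l].
\end{equation}
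\end{lemma}

\begin{proof}
Let $V_{l,\rm nl}$ be the first $r_l$ columns of $V_l$. By construction,
\[
H^lV_{l+1}=\varphi(H^{l-1}V_{l,\rm nl})A_l+\varphi(H^{l-1}W_l^\top)\hat A_l .
\]
Given $\mathfrak F_l$, the first term is a translation of $F^l$. The second is of the form considered in Lemma~\ref{lem:conditional}, with $V_0$ equal to the last $k_{l+1}$ columns of $V_l$. On $\cV$, the class of $F^l$ and the bounds on $|\hat A_l|$ and $|V_0|$ depend on the size only through $r_{l+1},\dots,r_L$. If $H^{l-1}$ is good and $\chi\ne0$, Lemma~\ref{lem:conditional} and the last part of Lemma~\ref{lem:stability} give
\[
e^{-\delta M}\sF_{l-1}\le\E[\sF_l\,|\,\mathfrak F_l]\le e^{\delta M}\sF_{l-1}.
\]
Bad features contribute at most $e^{-\Lambda M}$ to either expectation.
\end{proof}

\begin{lemma}[Test performance]\label{lem:test}
For all $\eta\in(0,1)$ and $\Lambda'>0$ there are $\varepsilon_l>0$, each depending on the size only through $r_{l+1},\dots,r_L$, such that for large $M$
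\[
\Pp\big(|\Delta_r|>\eta,\ m_l\le\varepsilon_l\text{ for all }l\big)\le e^{-\Lambda'M}.
\]
\end{lemma}

\begin{proof}
Draw $M'=\lceil16(\Lambda'+1)/\eta^2\rceil M$ independent examples from \eqref{eq:mixture}. With probability tending to one, their input matrix has bounded norm and their Gram matrix is entrywise within $M^{-1/4}$ of the identity. Fix such a test set. We apply Lemma~\ref{lem:peeling} to it, with $M'$ in place of $M$, $K^0=I$, $\Lambda=3$, $\delta=\eta^2/(16L)$, and utilities
\[
u_\mu(s)=t\,\big(O(y_\mu,s)-1\big),\qquad t=\eta/2 .
\]
Let $\hat O$ and $\bar O$ be the averages over the test set of $O(y_\mu,f_W(x_\mu))$ and of $\E_\xi O(y_\mu,f_W^r(x_\mu,\xi))$. Let $E=\cV\cap\{m_l\le\varepsilon_l\text{ for all }l\}$ and $\chi=\one_E\,e^{-tM'(\bar O+1)}$. The noises of the reduced network are independent across examples, so Hoeffding's lemma gives $\chi\sF_0\le e^{M'(t^2/2-2t)}$. After $L$ applications of \eqref{eq:peeling},
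\[
\E\big[\one_E\,e^{tM'(\hat O-\bar O)}\big]=e^{2tM'}\E[\chi\sF_L]\le(L+1)\,e^{M'(L\delta+t^2/2)}.
\]
By Markov's inequality, applied to $O$ and to $-O$,
\begin{equation}\label{eq:empirical}
\Pp\big(|\hat O-\bar O|>\eta/2,\ m_l\le\varepsilon_l\text{ for all }l\big)\le(2L+3)\,e^{-\eta^2M'/16}.
\end{equation}
For each fixed $W$, the difference $\hat O-\bar O$ is an average of independent bounded variables with mean $\Delta_r(W)$. If $|\Delta_r(W)|>\eta$, then with probability at least $1/2$ the test set is as above and $|\hat O-\bar O|>\eta/2$. By Fubini's theorem, the probability in the statement is at most twice the right side of \eqref{eq:empirical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
\emph{(i)} Take $r=r^*$ and $\Lambda$ as in \eqref{eq:jensen}. Since $d\nu_M/d\Pp\le e^{(\Lambda-1)M}$, Lemma~\ref{lem:test} with $\Lambda'=\Lambda$ reduces the claim to
\begin{equation}\label{eq:gap}
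\nu_M(m_l>\varepsilon)\to0\qquad\text{for all }\varepsilon>0\text{ and all }l .
\end{equation}
We argue by downward induction on $l$. Let $E=\{m_l>\varepsilon\}$, and let $c\le1$ be its constant in Proposition~\ref{prop:layer}(iii). Take $\varepsilon_i$, $i>l$, from Lemma~\ref{lem:peeling} for the training set, with $\delta=c/(4L)$. Let $\chi'$ be the indicator of $\{m_i\le\varepsilon_i,\ \vartheta_i\in\cT^i\text{ for all }i>l\}$, and let $\chi=\chi'\one_\cV$. The induction hypothesis and the bounds on $\Pp(\vartheta_i\notin\cT^i)$ and $\Pp(\cV^c)$ give $\nu_M(\chi=0)\to0$.

The function $\chi'$ depends only on $V_{l+2},\dots,V_{L+1}$. We can thus apply Proposition~\ref{prop:layer}(iii) to the integration over $(W_l,V_{l+1})$:
\[
\E[\chi\one_E\sF_l]\le2e^{-\Lambda M}+e^{-cM}\E[\chi'\sF_l]\le3e^{-\Lambda M}+e^{-cM}\E[\chi\sF_l].
\]
Use \eqref{eq:peeling} on both sides to pass from $\sF_l$ to $\sF_L$, and divide by $\cZ_M=\E\sF_L$. This gives
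\[
\nu_M(E\cap\{\chi=1\})\le Ce^{2L\delta M}\big(e^{-M}+e^{-cM}\big)\to0,
\]
which proves \eqref{eq:gap}.

\emph{(ii)} Take $\eta<1$ and apply Lemma~\ref{lem:test} with $\Lambda'=2\Lambda/\eta$. Outside an event of prior probability $e^{-\Lambda'M}$, all $\|W_i\|$ are at most $C\sqrt M$. In that case
\[
m_l^2\le\frac{|V_{l+1}|^2}{n_l(r_l+1)}\le\frac{2C^2k_{l+1}}{\gamma_l(r_l+1)}.
\]
Choose $r_L,r_{L-1},\dots,r_1$ in this order, so that the right side is at most $\varepsilon_l^2$. This is possible because $k_{l+1}$ and $\varepsilon_l$ do not depend on $r_1,\dots,r_l$. The event $E=\{|\Delta_r|>\eta\}$ then has $\Pp(E)\le2e^{-\Lambda'M}$. For large $M$, the entropy inequality gives
\[
\nu(E)\le\frac{\KL(\nu|\Pp)+\log2}{\log(1/\Pp(E))}\le\eta .\qedhere
\]
\end{proof}

\section{Two notable learning settings}\label{sec:settings}

\subsection{Mixtures with many clouds}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
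Let $K^0$ be block diagonal with blocks $I_b+\lambda^2\one\one^\top$. The matrix $XX^\top$ is the empirical covariance of $N$ independent $\cN(0,K^0)$ vectors in $\R^M$. Since $N/M\to\infty$, we have $\|XX^\top-K^0\|\to0$ almost surely \cite{Ver}, and H3 holds. By Theorem~\ref{thm:main} and \eqref{eq:jensen}, it suffices to find the uniform limit of $\Phi_M$ on compact sublevel sets of $\sum_l\gamma_l\mathcal I(\vartheta_l)$.

By Lemma~\ref{lem:stability}, we may give $S^1$ independent $\cN(0,K^0)$ columns. Since $\varphi$ is odd, all $K^l$ and $\Gamma^l$ are block diagonal. The expectation in \eqref{eq:Phi} therefore factorizes over the groups. Each factor is one of finitely many positive continuous functions of $\vartheta$, selected by the labels of the group. The law of large numbers gives \eqref{eq:explicit}.
\end{proof}

\subsection{Four collinear clouds}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
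\textbf{The Gaussian-equivalent model.} For $r=0$ and $K^0=I$, the output is a linear function of $x$ plus independent centered Gaussian noise. Given $y$ and $s$, the output times $y$ is Gaussian, with mean equal to $s$ times a constant. The two values of $s$ have opposite signs, so the test error is at least $1/4$, whatever the weights.

Since $u\le0$, and $u(t)\le u(0)$ for $t\le0$, the average over the data of the expectation in \eqref{eq:Phi} is at most $(1-\omega/4)^M$. On the compact set $\{\sum_l\gamma_l\mathcal I(\vartheta_l)\le1\}$ the functions $\Phi_M$ are asymptotically equicontinuous when $\|X\|$ is bounded. For the logistic utility this follows from the proof of Lemma~\ref{lem:stability}, and for the quadratic one from explicit Gaussian integration. Markov's inequality on a finite net bounds $\Phi_M$ by $\log(1-\omega/4)+o(1)$ on this set. Outside it, $\Phi_M\le-1<\log(1-\omega/4)$.

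\textbf{The true pressure.} The vectors $(\varphi(b),\varphi(3b))$, $b\in\R$, span $\R^2$. Otherwise $\varphi(3b)=c\varphi(b)$ for all $b$ and some $c$. Boundedness would then force $|c|\le1$, while continuity at $0$ would force $|c|>1$. Hence there is an odd function $h(t)=c_1\varphi(b_1t)+c_2\varphi(b_2t)$ with $h(1)=h(-3)=1$, so that $h(ys)=y$.

Fix $t_0$ with $\varphi(t_0)\ne0$, and $T>0$ with $u(T)\ge-\eta/3$. Set $t_l=t_0$ for $2\le l\le L$ and $t_{L+1}=T$. We define a trial measure $\nu$ by changing the law of $L+2$ rows. These rows are independent and Gaussian with covariance $\delta^2I$, and have the following means:
\begin{itemize}
\item $b_1\theta/\lambda$ and $b_2\theta/\lambda$ for the first two rows of $W_1$;
\item $\sqrt{n_1}\,t_2\,(c_1e_1+c_2e_2)$ for the first row of $W_2$;
\item $\sqrt{n_l}\,t_{l+1}\,e_1/\varphi(t_0)$ for the first row of $W_{l+1}$, for $2\le l\le L$.
\end{itemize}
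For $\lambda\ge1$ we have $\KL(\nu|\Pp)\le C_\delta N$, with $C_\delta$ independent of $\alpha$ and $\lambda$.

Note that $x\cdot\theta/\lambda=ys+\theta\cdot Z/(\lambda\sqrt N)$. Without the last term, and with $\delta=0$, the first neuron of each layer $l\ge2$ would receive the field $t_ly$, and the output would be $Ty$. The fluctuation of a modified row adds to its field a centered variable of variance at most $\delta^2\max(|x|^2,\sup\varphi^2)$. Since $\varphi$ is Lipschitz, with probability tending to one over the data,
\[
\frac1M\sum_\mu\E_\nu\big(f_W(x_\mu)-Ty_\mu\big)^2\le C(\delta^2+\lambda^{-2}),
\]
with $C$ independent of $\alpha,\lambda,\delta$. Both utilities have bounded second derivative. For $\delta\le1$, the Gibbs variational principle therefore gives
\[
p_M\ge u(T)-C(\delta+\lambda^{-1})-C_\delta N/M .
\]
This is at least $-\eta$ if we take $\delta$ small and then $\lambda,\alpha$ large.

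\textbf{The true test error.} Let $E$ be the set of weights with test error larger than $\eta$. The average over the data of $\cZ_M\nu_M(E)$ is at most $(1-\omega\eta)^M$. Hence $\cZ_M\nu_M(E)\le e^{-\omega\eta M/2}$ with probability tending to one. The previous step, with $\omega\eta/4$ in place of $\eta$, gives $\cZ_M\ge e^{-\omega\eta M/4}$. Thus $\nu_M(E)\le e^{-\omega\eta M/4}$.
\end{proof}

\section{Conclusions and perspectives}

In the regime studied here, low rank is a consequence of training and need not be imposed on the architecture. A bounded number of directions in each layer account for the pressure and for the test performance, and only a bounded number of singular values leave the bulk. The remaining directions act as Gaussian noise. The reduced network differs from the Gaussian-equivalent one by finitely many nonlinear neurons, and these can decide whether a task is learned.

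Our results have two limitations. First, Theorem~\ref{thm:main} is a reduction. We evaluated its limit for mixtures with many clouds. When $N$ is proportional to $M$, what remains is a perceptron with $k_1^*$ weight vectors and a non-concave utility, and we have not computed its pressure. On Gaussian mixtures its natural order parameters are overlap matrices of bounded size, but we do not claim that they are replica symmetric. The methods of \cite{OAI,CM,CCGM2} are the natural tools for this step.

Second, we used Gaussian priors, odd activations without biases, and, except in Proposition~\ref{prop:failure}, Lipschitz utilities. With biases or general activations, the empirical law of the thresholds in a layer can be tilted at a cost of order $M$. We expect this law to enter the potential as a further order parameter.

\appendix

\section{Lemmata}

\begin{lemma}[Transport]\label{lem:transport}
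Let $P$ be a standard Gaussian measure and let $d\nu\propto e^\Psi dP$, with $\Psi$ Lipschitz. For every $b$-Lipschitz function $q$,
\[
|\E_\nu q-\E_Pq|\le b\,\big(\E_\nu|\nabla\Psi|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Talagrand's inequality \cite{Tal96} bounds the squared quadratic Wasserstein distance between $\nu$ and $P$ by $2\KL(\nu|P)$. The logarithmic Sobolev inequality \cite{Gross} gives $2\KL(\nu|P)\le\E_\nu|\nabla\Psi|^2$.
\end{proof}

\begin{lemma}[Operator norms]\label{lem:norm}
Let $Y\in\R^{n\times M}$ be a centered function of a standard Gaussian vector, $b$-Lipschitz for the Frobenius norm. Then $\Pp(\|Y\|>t)\le9^{n+M}e^{-t^2/(8b^2)}$.
\end{lemma}

\begin{proof}
The norm is at most twice the maximum of $v^\top Yv'$ over $1/4$-nets of the two unit spheres, of cardinalities at most $9^n$ and $9^M$ \cite{Ver}. Each $v^\top Yv'$ is centered and $b$-Lipschitz, so Gaussian concentration applies.
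\end{proof}

For positive semidefinite $G,K$, and independent standard Gaussian matrices $V,V',V''$ with $M$ rows, set
\begin{equation}\label{eq:generalZ}
\cZ_\vartheta(F;G,K)=\E\,F\Big(\varphi(G^{1/2}V)A+\big(J(K)G^{1/2}V'+\Gamma(K)^{1/2}V''\big)Q^{1/2}\Big).
\end{equation}
In the notation of Proposition~\ref{prop:layer}, $\cZ_\vartheta(F,H)=\cZ_\vartheta(F;HH^\top,K^{l-1})$.

\begin{lemma}[Stability]\label{lem:stability}
Let $\|G\|,\|K\|,|A|,|Q|$ remain bounded. Uniformly over $F\in\cF(k,D)$, the logarithm of \eqref{eq:generalZ} changes by $o(M)$ if $A,Q,G$ change by $o(1)$ in operator norm and $K$ is replaced by an $o(1)$-close matrix. For fixed $S$ with $|S_{\rm lin}|=O(\sqrt M)$, the same replacement of $K$ changes $\log F_\vartheta(S)$ by $o(M)$.
\end{lemma}

\begin{proof}
Take $F=e^U$. Its second partial derivatives are bounded by $(D+D^2)F$. Gaussian interpolation in the noise, with the other variables fixed, shows that replacing $\Gamma$ by $\Gamma'$ changes the logarithm by at most $C\sum_{\mu,\nu}|\Gamma_{\mu\nu}-\Gamma'_{\mu\nu}|$. This is $o(M)$ by Lemma~\ref{lem:kernels}, which also gives $|J-J'|=o(\sqrt M)$. For fixed $S$, replacing $J$ by $J'$ changes $U$ by at most $C|J-J'|\,|S_{\rm lin}|$. This proves the last assertion.

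In \eqref{eq:generalZ}, the changes of $J,A,Q,G$ alter $U$ by at most $o(\sqrt M)\,(|V|+|V'|+|V''|)$. By Jensen's inequality, the change of the logarithm is bounded by the larger of the Gibbs averages of this quantity before and after the change. As $U$ is $C\sqrt M$-Lipschitz in $(V,V',V'')$, Lemma~\ref{lem:transport} shows that both Gibbs averages of $|V|+|V'|+|V''|$ are $O(\sqrt M)$.
\end{proof}

\section{Concentration of the kernels}

The Gaussian Poincar\'e inequality gives $\|\Gamma(K)\|\le\|\cK(K)\|\le B^2\|K\|$. In particular all the kernels $K^l$ have bounded norm.

\begin{lemma}[Continuity]\label{lem:kernels}
For all $b,\eta>0$ there is $\delta>0$ with the following property. If $G,K$ are positive semidefinite, $\delta$-close and of norm at most $b$, then $\cK(G)$ and $\cK(K)$ are $\eta$-close, and
\[
|J(G)-J(K)|^2\le\eta M,\qquad\sum_{\mu,\nu}|\Gamma(G)_{\mu\nu}-\Gamma(K)_{\mu\nu}|\le\eta M .
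\]
\end{lemma}

\begin{proof}
The entry $J(K)_{\mu\mu}$ is a uniformly continuous function of $K_{\mu\mu}\in[0,b]$, which gives the bound on $J$. The $(\mu,\nu)$ entries of $\cK(K)$ and $\Gamma(K)$ are bounded, uniformly continuous functions of $(K_{\mu\mu},K_{\nu\nu},K_{\mu\nu})$. At fixed variances, the $i$-th derivative of $\E\varphi(z)\varphi(z')$ with respect to the covariance is $\E\varphi^{(i)}(z)\varphi^{(i)}(z')$. Since $\varphi$ and $\varphi''$ are odd, Taylor's formula at zero covariance gives
\[
|\cK(K)_{\mu\nu}|\le C|K_{\mu\nu}|,\qquad|\Gamma(K)_{\mu\nu}|\le C|K_{\mu\nu}|^3 .
\]
Fix $t>0$. On the pairs with $|G_{\mu\nu}|,|K_{\mu\nu}|\le t$, the entries of $\cK(G)$ and $\cK(K)$ differ by at most $2Ct$. These pairs contribute at most $Ct(|G|^2+|K|^2)\le2Cb^2tM$ to the sum for $\Gamma$.

Each row and each column contains at most $2b^2/t^2$ other pairs. For all but $\delta M(1+4b^2/t^2)$ of these, the three relevant entries of $G$ and $K$ differ by at most $\delta$, and uniform continuity applies. Choose $t$ small, and then $\delta$ small.
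\end{proof}

\begin{lemma}[Good features]\label{lem:features}
Assume {\rm H1, H3, H4}. For every $\Lambda$ there are $B'$, depending only on $\Lambda,L,B$ and the $\gamma_l$, and a sequence $\delta_M\to0$, such that for large $M$ condition \eqref{eq:good} holds for all $l\le L$ with prior probability at least $1-e^{-\Lambda M}$.
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to treat each fixed $\delta\in(0,1)$ in place of $\delta_M$, with $B'$ independent of $\delta$. The statement for $H^0$ is H3. For the induction step, condition on $H=H^{l-1}$ with bounded norm, and put $n=n_l$ and $Y=\varphi(HW_l^\top)=\sqrt n\,H^l$. This matrix is centered and Lipschitz in $W_l$. By Lemma~\ref{lem:norm}, $\|H^l\|$ is bounded outside an event of probability $e^{-(\Lambda+1)M}$. By Lemma~\ref{lem:kernels} and the induction hypothesis, it remains to show that
\[
\mathsf D=YY^\top/n-\cK(HH^\top)
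\]
is $\delta$-close to zero outside another event of that probability.

When $\|H^l\|$ is bounded, each row and each column of $\mathsf D$ has at most $C/\delta^2$ entries of modulus larger than $\delta$. Suppose there are more than $\delta M$ such entries. For any fixed $p$ and large $M$, we can select $p$ of them, $(\mu_i,\nu_i)$, in distinct rows and distinct columns. For suitable signs $\epsilon_i$ we then have $\sum_i\epsilon_i\mathsf D_{\mu_i\nu_i}>p\delta$.

Fix these indices and signs, and define $Y_\pm\ge0$ by $Y_\pm^2=\sum_{i\le p}\sum_{j\le n}(Y_{\mu_ij}\pm\epsilon_iY_{\nu_ij})^2$. Then
\[
4n\sum_i\epsilon_i\mathsf D_{\mu_i\nu_i}=(Y_+^2-\E Y_+^2)-(Y_-^2-\E Y_-^2).
\]
The $\mu_i$ are distinct, and so are the $\nu_i$. Hence $Y_\pm$ are $C$-Lipschitz in $W_l$ and $\E Y_\pm^2\le Cnp$, with $C$ independent of $p$. If the last display exceeds $4np\delta$, then for large $n$ one of $Y_\pm$ deviates from its mean by at least $c\delta\sqrt{np}$. By Gaussian concentration and a union bound, the total probability is at most $4(2M^2)^pe^{-c\delta^2np}$. This is smaller than $e^{-(\Lambda+1)M}$ for large $M$, once $p$ is large enough.
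\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Cover} T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electron. Comput.} 14 (1965).
\bibitem{Gardner} E. Gardner, The space of interactions in neural network models, \emph{J. Phys. A} 21 (1988).
\bibitem{GD} E. Gardner and B. Derrida, Optimal storage properties of neural network models, \emph{J. Phys. A} 21 (1988).
\bibitem{ST} M. Shcherbina and B. Tirozzi, Rigorous solution of the Gardner problem, \emph{Commun. Math. Phys.} 234 (2003).
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~I, Springer, 2011.
\bibitem{Neal} R. M. Neal, \emph{Bayesian Learning for Neural Networks}, Springer, 1996.
\bibitem{Lee} J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington and J. Sohl-Dickstein, Deep neural networks as Gaussian processes, \emph{ICLR} (2018).
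\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace and E. Mingione, Variational bounds for perceptron learning from structured data, arXiv:2608.04882 (2026).
\bibitem{CCGM2} F. Camilli, P. Contucci, F. Gerace and E. Mingione, Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281 (2026).
\bibitem{OAI} OpenAI, The free energy of the spherical random perceptron, preprint, \url{github.com/openai/math} (2026).
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, On Hamilton--Jacobi equations and perceptron models, arXiv:2611.20870 (2026).
\bibitem{DFF} A. Decelle, G. Fissore and C. Furtlehner, Spectral dynamics of learning in restricted Boltzmann machines, \emph{Europhys. Lett.} 119 (2017).
\bibitem{MM} C. H. Martin and M. W. Mahoney, Implicit self-regularization in deep neural networks: Evidence from random matrix theory and implications for learning, \emph{J. Mach. Learn. Res.} 22 (2021).
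\bibitem{Goldt} S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard and L. Zdeborov\'a, The Gaussian equivalence of generative models for learning with shallow neural networks, \emph{MSML} (2021).
\bibitem{HL} H. Hu and Y. M. Lu, Universality laws for high-dimensional learning with random features, \emph{IEEE Trans. Inf. Theory} 69 (2023).
\bibitem{LS} Q. Li and H. Sompolinsky, Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization, \emph{Phys. Rev. X} 11 (2021).
\bibitem{HZ} B. Hanin and A. Zlokapa, Bayesian interpolation with deep linear networks, \emph{Proc. Natl. Acad. Sci. USA} 120 (2023).
\bibitem{Pac} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi and P. Rotondo, A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit, \emph{Nat. Mach. Intell.} 5 (2023).
\bibitem{CKZ} H. Cui, F. Krzakala and L. Zdeborov\'a, Bayes-optimal learning of deep random networks of extensive width, \emph{ICML} (2023).
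\bibitem{CTB} F. Camilli, D. Tieplova and J. Barbier, Fundamental limits of overparametrized shallow neural networks for supervised learning, arXiv:2307.05635 (2023).
\bibitem{CTBB} F. Camilli, D. Tieplova, E. Bergamin and J. Barbier, Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime, \emph{COLT} (2025).
\bibitem{GT} F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, \emph{Commun. Math. Phys.} 230 (2002).
\bibitem{Cha} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Relat. Fields} 143 (2009).
\bibitem{JKP} S. G. G. Johnston, Z. Kabluchko and J. Prochno, Projections of the uniform distribution on the cube: a large deviation perspective, \emph{Studia Math.} 264 (2022).
\bibitem{RSR} N. Rubin, I. Seroussi and Z. Ringel, Grokking as a first order phase transition in two layer networks, \emph{ICLR} (2024).
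\bibitem{vMS} A. van Meegen and H. Sompolinsky, Coding schemes in neural networks learning classification tasks, \emph{Nat. Commun.} 16 (2025).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Tal96} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).
\end{thebibliography}

\end{document}
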